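# Locally Fair Lotteries on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of red and blue voters into districts of about $\sigma$ voters is *locally fair* if no alternative district has a majority made up of voters of one party who lost their own districts. Agarwal, Ko, Munagala, and Taylor showed that such a partition may not exist on a line, even when a supermajority is required to deviate. We ask whether voters can instead take turns: is there a lottery over partitions that is locally fair in expectation?

We show that on a line the answer is yes. Let districts have $(1\pm\varepsilon)\sigma$ voters, for any $\varepsilon\in[0,1/2]$, and allow the two end districts to be smaller. For odd $\sigma$, every input has a lottery under which each district-sized interval $D$ contains at most $\max\{|D|,\sigma\}/2$ unhappy voters of each party in expectation. For even $\sigma$, the same holds with $\sigma+1$ in this bound. The lottery can be computed in polynomial time.

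For $\varepsilon=0$, a uniformly random shift of the boundaries suffices. For $0<\varepsilon\le 1/4$ and large $\sigma$, no lottery that ignores party affiliation does. We also prove lower bounds on the number of partitions that a fair lottery must use, and show that the existence theorem fails for convex districts in the plane.

## 1 Introduction

District lines are redrawn again and again, yet their fairness is usually judged one map at a time. A map that must disappoint some community is easier to defend if that community does better under the next one. This paper studies how much such alternation can achieve.

We use the model of Agarwal et al. [1]. There are $n$ red and blue voters on a line, and a district is an interval of $(1\pm\varepsilon)\sigma$ voters. A voter is *unhappy* if the other party wins her district. A district-sized interval *deviates* if its unhappy voters of one party form a majority in it and number more than $\beta\sigma$. Here $\beta\in[1/2,1]$, and $\beta=1/2$ gives the most demanding notion of fairness. For $\beta<1-\varepsilon$, they construct inputs on which every partition has a deviating interval. Their guarantee for general inputs requires $\beta\ge 4/5$, whatever the value of $\varepsilon$.

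To see the difficulty, take $\varepsilon=0$ and consider two towns in a blue countryside, each with $\sigma$ voters and a bare red majority. If the distance between them is not a multiple of $\sigma$, no map makes both towns districts. Alternating between two maps serves each town half of the time. But there may be $\sigma$ towns, no two of which fit in one map, and then some town is served at most once in $\sigma$ elections. It is therefore not clear that alternation helps in general.

The reason it does is that a town that is hard to serve has a thin majority, and a thin majority needs little service before its unhappy members stop being a majority on average. On a line, these two effects balance exactly.

### 1.1 Our Results

A *map* is a partition of the line into districts of size $(1\pm\varepsilon)\sigma$, except that the first and last may be smaller. A similar allowance is made for clustered inputs in [1], and it cannot simply be dropped (Section 5). A lottery over maps is *$(\varepsilon,\beta)$-locally fair* if no interval deviates when its number of unhappy voters of each party is replaced by the expectation.

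**Color-blind lotteries.** For $\varepsilon=0$ and odd $\sigma$, cutting after every $\sigma$ voters from a uniformly random offset is $(0,1/2)$-locally fair on every input (Theorem 3). Population slack changes this, because it also gives deviating groups more freedom. When $\varepsilon\le1/4$, $\varepsilon\sigma\ge32$, and $n\ge6\sigma$, every lottery chosen without seeing the colors misses the target by $\Omega(\varepsilon\sigma)$ voters on some input (Theorem 5).

**Existence.** Our main result is that *for every $\varepsilon\in[0,1/2]$ and every odd $\sigma$, every input has an $(\varepsilon,1/2)$-locally fair lottery* (Theorem 6). For even $\sigma$ we obtain $\beta=\frac12+\frac1{2\sigma}$. This loss of half a voter comes from ties and is essentially necessary at $\varepsilon=0$. The lottery can be found in polynomial time (Theorem 13).

The proof rewires the random shift. An interval that red wins by $t$ votes is either lopsided enough for the shift to serve it, or contains at least $t$ minimal red intervals of size at least $\sigma$. We turn these minimal intervals into districts without changing the probability of a cut at any position. This hurts nearby blue voters. However, we show that a red complaint and a blue complaint against such a lottery cannot overlap by much, and this leaves just enough room to answer both.

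**Lower bounds.** For odd $\sigma$, exact fairness can require $\Omega(\min\{\sigma,1/\varepsilon\})$ different maps. For $\varepsilon=0$ and odd $\sigma$, the best $\beta$ that can be guaranteed with $m$ maps, $2\le m<\sigma$, is $\frac12+\frac1{2m}$ up to an additive $1/\sigma$ (Theorems 3 and 11). In the plane with convex districts, there are inputs on which every lottery leaves some convex group of $\sigma$ red voters with at least $\sigma-32$ unhappy members in expectation (Theorem 12).

### 1.2 Related Work

**Local fairness.** The model is due to Agarwal et al. [1], who also give a dynamic program that decides whether a fair partition exists. Ko et al. [2] extend it to planar graphs, prove that auditing a plan and generating a fair one are NP-complete, and evaluate the notion on election data. Both papers assess one partition at a time. To our knowledge, local fairness of lotteries has not been studied.

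**Stable lotteries.** The idea of bounding the expected size of a blocking coalition comes from maximal lotteries [3] and from stable lotteries over committees [4, 5], and our definition follows them. The existence proofs for committees use the minimax theorem, answering a distribution over deviations with a committee assembled from those deviations. Deviating intervals cannot be assembled freely into a map, so we need a different argument.

**Randomness in redistricting.** The geometric target [6] uses a coin flip between the parties' favorite maps as a benchmark for statewide seat counts. Chen et al. [7] study how likely a random map is to separate neighboring voters. Our guarantee concerns the electoral outcome within each contiguous group. Shifting a regular partition is a classical device in geometric approximation [8].

## 2 Preliminaries

The input is a sequence $X\in\{\mathsf R,\mathsf B\}^n$, an integer $\sigma\in[n]$, and $\varepsilon\in[0,1/2]$. For integers $x<y$, write $(x,y]=\{x+1,\dots,y\}$. Put $e=\lfloor\varepsilon\sigma\rfloor$. An interval is *allowable* if its size lies in $[\sigma-e,\sigma+e]$. The interval $W_z=(z,z+\sigma]$ is the *window* at $z$.

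The *margin* $\operatorname{mar}(I)$ of an interval $I\subseteq[n]$ is its number of red points minus its number of blue points. With $S(x)=\operatorname{mar}((0,x])$ and $S(0)=0$, we have $\operatorname{mar}((x,y])=S(y)-S(x)$. As in [1], an interval is red if its margin is positive and blue otherwise. We write $a_+=\max\{a,0\}$.

**Definition 1.** A *map* is a partition of $[n]$ into intervals, called *districts*, all of which are allowable, except that the first and last may have fewer than $\sigma-e$ points. A point is *happy* if it has the color of its district, and *unhappy* otherwise.

**Definition 2.** A *lottery* is a probability distribution over maps. For an interval $D\subseteq[n]$ and a color $c$, let $u(D,c)$ be the expected number of unhappy points of color $c$ in $D$. The lottery is *$(\varepsilon,\beta)$-locally fair* if
$$u(D,c)\le\max\{|D|/2,\ \beta\sigma\}$$
for every allowable $D$ and both colors $c$.

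For a lottery consisting of one partition into allowable intervals, this is the definition in [1]. Since $u(D,c)$ can only grow when $D$ is enlarged, it suffices for $\beta\ge1/2$ to check intervals of size at least $\sigma$.

## 3 Color-Blind Lotteries

Let $\Pi_s$ be the map whose districts are the nonempty sets $W_z\cap[n]$ with $z\equiv s\pmod\sigma$. The *uniform shift* draws $\Pi_s$ for a uniformly random residue $s$.

**Theorem 3.** *Under the uniform shift, every interval $D$ of size $\sigma$ and each color $c$ satisfy*
$$u(D,c)\le\lfloor\sigma/2\rfloor+\tfrac12 .$$
*If instead $s=\lfloor j\sigma/m\rfloor$ with $j$ uniform in $\{0,\dots,m-1\}$, the bound increases by at most $\sigma/(2m)$.*

*Proof.* Let $M=\lfloor\sigma/2\rfloor+1$, and suppose that $D=W_p$ has $M+t$ points of color $c$. If $t<0$ there is nothing to prove. Otherwise, each window $W_z$ with $|z-p|\le t$ contains at least $M$ of these points. They are a strict majority of $W_z\cap[n]$, so they are happy in $\Pi_z$. There are $2t+1\le\sigma$ such values of $z$, and therefore
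$$u(D,c)\le M+t-\frac{2t+1}{\sigma}\cdot\frac\sigma2=M-\frac12 .$$

For the second lottery, any $2t+1$ consecutive integers contain $\lfloor j\sigma/m\rfloor$ for more than $(2t+1)m/\sigma-1$ integers $j$, and these $j$ are distinct modulo $m$. The probability $(2t+1)/\sigma$ thus drops by less than $1/m$. ∎

**Remark.** The same proof works on a ring of $k\sigma$ points, where every shift has exactly $k$ districts of size $\sigma$.

For odd $\sigma$ and $\sigma\le|D|\le\sigma+e$, Theorem 3 gives $u(D,c)\le\sigma/2+|D|-\sigma\le|D|/2+e/2$. We next show that an error of order $e$ is unavoidable if the colors are not consulted.

For $0\le b<r\le\sigma-e-1$, an *$(r,b)$-gadget* is an interval of the input that reads $\mathsf R^{\lceil r/2\rceil}\mathsf B^{b}\mathsf R^{\lfloor r/2\rfloor}$, such that all other points within distance $2\sigma$ of it are blue. It is *padded* if there are at least $2\sigma$ points on each side of it. A district that meets a padded gadget is neither first nor last, so it is allowable.

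**Lemma 4.** *If an allowable red interval $(x',y']$ meets an $(r,b)$-gadget $(x,y]$, then $|x'-x|+|y'-y|<r-b$.*

*Proof.* The interval has more than $(\sigma-e)/2\ge\lceil r/2\rceil$ red points, all in the gadget. Hence it meets both red runs. It is thus obtained from the gadget by deleting red points and adding blue ones, and its margin is $r-b-|x'-x|-|y'-y|$. ∎

**Theorem 5.** *Let $\varepsilon\le1/4$, $e\ge32$, and $n\ge6\sigma$. For every distribution over maps of $[n]$, there are a coloring $X$ and an allowable interval $D$ with $|D|\ge\sigma$ such that*
$$u(D,\mathsf R)\ge|D|/2+\lfloor e/32\rfloor/4 .$$

*Proof.* Let $a=\lfloor e/32\rfloor$. Choose at least $\sigma/(4a)$ integers $x\in[2\sigma,5\sigma/2]$, spaced $2a$ apart. Choose at least $e/(2a)$ integers $L\in[\sigma,\sigma+e]$ with $L\equiv a\pmod 2$, also spaced $2a$ apart. For each candidate $D=(x,x+L]$, let $\mathcal N(D)$ be the set of intervals $(x',y']$ with $|x'-x|+|y'-x-L|<a$.

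These sets are pairwise disjoint, and all their members contain the point $3\sigma-a$. A map has only one district containing that point. So for some candidate $D$, the map has a district in $\mathcal N(D)$ with probability at most $8a^2/(\sigma e)$.

Make $D$ an $(r,b)$-gadget with $r=(L+a)/2$ and $b=(L-a)/2$, and color all other points blue. Since $\sigma\ge128$, we have $r\le3\sigma/4-1\le\sigma-e-1$, and the gadget is padded. By Lemma 4, the expected number of happy red points is at most $\sigma\cdot8a^2/(\sigma e)\le a/4$. Hence $u(D,\mathsf R)\ge r-a/4=|D|/2+a/4$. ∎

## 4 Existence of Locally Fair Lotteries

**Theorem 6.** *Let $\varepsilon\in[0,1/2]$ and let $X$ be any input. If $\sigma$ is odd, there is an $(\varepsilon,1/2)$-locally fair lottery. If $\sigma$ is even, there is an $(\varepsilon,\frac12+\frac1{2\sigma})$-locally fair lottery.*

Theorem 3 covers $e=0$, and the even case will follow from the odd one. Until then, assume that
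$$\sigma=2h+1\qquad\text{and}\qquad 1\le e\le h.$$

A *claim* is a pair $(D,c)$, where $c$ is a color and $D\subseteq[n]$ is an interval with $\sigma\le|D|\le\sigma+e$. A lottery *meets* the claim if $u(D,c)\le|D|/2$. If $D$ has $r$ points of color $c$ and $b$ of the other color, this says that at least $(r-b)/2$ of the $r$ points are happy in expectation.

We first find a convex class of lotteries whose unmet claims of opposite colors have small overlap. We then show that any set of claims with this property can be met within the class.

### 4.1 Unmet claims are separated

A *cut set* is a set $C\subset\mathbb Z$, unbounded in both directions, whose consecutive elements differ by an amount in $[\sigma-e,\sigma+e]$. Its *cells* are the intervals $(x,y]$ between consecutive elements. Intersecting the cells with $[n]$ gives a map.

A random cut set is *flat* if $\Pr[x\in C]=1/\sigma$ for every integer $x\in[-2\sigma,n+2\sigma]$. The uniform shift is an example. Only the trace of $C$ on this range matters, and there are finitely many traces. The flat distributions therefore form a nonempty compact convex set, on which each $u(D,c)$ is linear.

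Call a set of claims *separated* if $|D\cap D'|\le3h/2$ whenever it contains both $(D,\mathsf R)$ and $(D',\mathsf B)$.

**Lemma 7.** *The claims not met by a flat random cut set are separated.*

*Proof.* Let $(D,\mathsf R)$ and $(D',\mathsf B)$ be unmet claims that intersect, and let $J=D\cup D'=(p,q]$. Write $\delta(x)$ for the distance from $x$ to the nearest cut. For a cell $I$, the number of unhappy points in $I\cap J$ is at most
$$\min\{|I\cap J|,\ |I|/2\}=\tfrac12|I\cap J|+\tfrac12\min\{|I\cap J|,\ |I\setminus J|\}.$$

The last minimum vanishes unless $p$ or $q$ lies strictly between the two cuts bounding $I$. If only $p$ does, it equals $\delta(p)$, and likewise for $q$. If both do, then $|I\setminus J|\le e<|J|$, and the minimum equals $\delta(p)+\delta(q)$.

So $J$ has at most $(|J|+\delta(p)+\delta(q))/2$ unhappy points. In expectation it has more than $(|D|+|D'|)/2$, which gives
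$$|D\cap D'|<\mathbb E\,\delta(p)+\mathbb E\,\delta(q).\tag{1}$$

Fix integers $x\in[0,n]$ and $j\ge0$. We bound $\Pr[\delta(x)>j]$ in two ways.

- Cuts are at least $h+1$ apart, so $h+1$ consecutive integers contain at most one cut. By flatness, $\sigma\Pr[\delta(x)>j]\le\sigma-\min\{2j+1,h+1\}=\max\{2h-2j,h\}$.
- Consecutive cuts are at most $3h+1$ apart. If $\delta(x)>j$, the cut preceding $x$ is $x-a$ for some $j+1\le a\le3h-j$. Hence $\sigma\Pr[\delta(x)>j]\le(3h-2j)_+$.

The smaller of these bounds is $(h-2j)_++\min\{h,(3h-2j)_+\}$. Summing over $j$,
$$\sigma\,\mathbb E\,\delta(x)\le h^2+2\sum_{j\ge0}(h-2j)_+\le h^2+\frac{(h+1)^2}{2}.$$
By (1) and $h\ge1$,
$$|D\cap D'|<\frac{3h^2+2h+1}{2h+1}\le\frac{3h+1}2 .$$
As $2|D\cap D'|$ is an integer, it is at most $3h$. ∎

### 4.2 Seeds

A *seed* of color $c$ is an inclusion-minimal interval among those in $[n]$ that have size at least $\sigma$ and a strict majority of color $c$. Since $\sigma$ is odd, each window in $[n]$ is a seed of exactly one color. A seed of size greater than $\sigma$ is *long*. We use three immediate facts.

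- **(S1)** Distinct seeds of the same color are not nested, so they have different left endpoints and different right endpoints.
- **(S2)** Every window inside a long seed of color $c$ has the other color.
- **(S3)** A seed of color $c$ and size $\sigma+d$ has more than $(\sigma+d)/2$ points of color $c$. Hence each window inside it has more than $(\sigma-d)/2$.

**Lemma 8.** *Let $D\subseteq[n]$ be an interval of size at least $\sigma$, with $r$ points of color $c$ and $b\ge h$ points of the other color. Then $D$ contains at least $r-b$ seeds of color $c$.*

*Proof.* By symmetry let $c=\mathsf R$, and let $N(D)$ count the red seeds in $D$. If every window in $D$ is red, then $N(D)\ge|D|-2h\ge r-b$. It remains to show that $N(D)\ge\operatorname{mar}(D)$ for *every* interval $D=(p,q]$ that contains a blue window. We use induction on $|D|$.

*Case 1: the first or last window of $D$ is red.* Delete the corresponding end point of $D$. The blue window survives, one red seed is lost, and the margin drops by at most one. The induction hypothesis gives the bound.

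*Case 2: both end windows are blue, and some window $W_z\subset D$ is red.* Let $D_1=(p,z+\sigma]$ and $D_2=(z,q]$. Both are shorter than $D$ and contain a blue window. The only seed lying in both is $W_z$. Therefore
$$N(D)\ge\operatorname{mar}(D_1)+\operatorname{mar}(D_2)-1=\operatorname{mar}(D)+\operatorname{mar}(W_z)-1\ge\operatorname{mar}(D).$$

*Case 3: all windows in $D$ are blue.* For each $\ell\in\mathbb Z+\frac12$ with $S(p)<\ell<S(q)$, choose a shortest interval $(x,y]\subseteq D$ of size at least $\sigma$ with $S(x)<\ell<S(y)$. It is red, so $y-x>\sigma$. Since it is shortest,
$$S(x')>\ell\ \text{ for } x<x'\le y-\sigma,\qquad S(y')<\ell\ \text{ for } x+\sigma\le y'<y .$$
As $S$ moves in steps of $\pm1$, we get $S(x)=\ell-\frac12$ and $S(y)=\ell+\frac12$. It follows that every proper subinterval of size at least $\sigma$ has margin at most $0$. Thus $(x,y]$ is a red seed. Different levels $\ell$ give different values of $S(x)$, hence different seeds, and there are $\operatorname{mar}(D)_+$ levels. ∎

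### 4.3 Rewiring the uniform shift

Fix a separated set $\mathcal V$ of claims. We construct a flat random cut set in three steps.

**Paths.** Form a directed graph on $\mathbb Z$. It has an arc $z\to w$ of color $c$ if $(z,w+\sigma]$ is a long seed of color $c$ contained in $D$ for some $(D,c)\in\mathcal V$. The *length* of this arc is $w-z\in[1,e]$. By (S2), arcs of different colors share no vertex. By (S1), all in-degrees and out-degrees are at most one. So the arcs form vertex-disjoint, monochromatic, increasing paths.

**Pruning.** The *left scan* of a path visits its arcs from left to right. It keeps an arc unless doing so would create a run of consecutive kept arcs of total length greater than $e$, in which case it deletes the arc. The *right scan* is the mirror image. For each path, a fair coin decides which scan is used.

**Closing.** Close each maximal surviving subpath $z_0\to\dots\to z_m$, with $m\ge1$, into a cycle by sending $z_m$ to $z_0$. Fix all other integers. This defines a permutation $\pi$ of $\mathbb Z$ with finite support and $|\pi(z)-z|\le e$.

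The function $T(z)=\pi(z)+\sigma$ is a bijection of $\mathbb Z$, and each of its orbits is a cut set. Far to the left, $T$ is translation by $\sigma$, so there are exactly $\sigma$ orbits. Choose one uniformly at random. Every integer lies in exactly one orbit, so the resulting random cut set is flat.

Call the intervals $(z,T(z)]$ *tiles*. Given $\pi$, each tile is a cell with probability $1/\sigma$. A tile is a window at a fixed point of $\pi$, the seed of a kept arc, or the *closing tile* $(z_m,z_0+\sigma]$ of a cycle.

The *contribution* of a tile $I$ to a claim $(D,c)$ is the number of points of color $c$ in $I\cap D$ if $I\cap[n]$ has color $c$, and zero otherwise. With $r$ and $b$ as before, the claim is met exactly when
$$\mathbb E[\text{total contribution of all tiles}]\ge(r-b)\,\sigma/2.\tag{2}$$

Pruning may delete a seed that a claim needs. The next lemma shows that the neighboring seeds make up for it.

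**Lemma 9.** *Let $(D,c)$ be a claim, and let $P$ be a path of color $c$ with exactly $t\ge1$ arcs whose seeds lie in $D$. The seeds of the kept arcs of $P$ contribute at least $t\sigma/2$ to $(D,c)$ in expectation.*

*Proof.* Number the arcs $a_1,a_2,\dots$ from left to right, with lengths $d_1,d_2,\dots$. The arcs whose seeds lie in $D$ are consecutive, say $a_i,\dots,a_j$. Their total length $\Delta$ is at most $|D|-\sigma\le e$.

By (S3), a kept arc $a_l$ with $i\le l\le j$ contributes at least $(\sigma+d_l)/2$. The seed of $a_{i-1}$, if this arc exists, contains the first window of the seed of $a_i$. So if $a_{i-1}$ is kept, it contributes at least $(\sigma-d_i)/2$. Likewise, a kept $a_{j+1}$ contributes at least $(\sigma-d_j)/2$.

Suppose the left scan deletes $a_l$ with $i\le l\le j$. The run of kept arcs just before $a_l$, together with $a_l$, has length greater than $e\ge\Delta$. So $a_{i-1}$ exists, and $a_{i-1},\dots,a_{l-1}$ are all kept. In particular, this scan deletes at most one of $a_i,\dots,a_j$. Symmetrically, the right scan deletes at most one arc $a_{l'}$ among them, and in that case $a_{l'+1},\dots,a_{j+1}$ exist and are kept.

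Write the contributions under the two scans as $(t\sigma+s_L)/2$ and $(t\sigma+s_R)/2$. We must show that $s_L+s_R\ge0$. A scan that keeps all of $a_i,\dots,a_j$ has $s\ge\Delta$. If it deletes one of them, then
$$s_L\ge\Delta-d_l-d_i\qquad\text{or}\qquad s_R\ge\Delta-d_{l'}-d_j,$$
respectively. There are three cases.

- At most one scan deletes an arc among $a_i,\dots,a_j$. Then $s_L+s_R\ge\Delta-\Delta=0$.
- Both do, and $l\ne l'$. Then $i\ne j$, so $d_l+d_{l'}\le\Delta$ and $d_i+d_j\le\Delta$. Hence $s_L+s_R\ge0$.
- Both do, and $l=l'$. The right scan keeps $a_{l+1},\dots,a_{j+1}$, so these arcs have total length at most $e$. The left scan starts a new run after deleting $a_l$, so it keeps them too. It therefore keeps both $a_{i-1}$ and $a_{j+1}$, and
$$s_L\ge\Delta-d_l-d_i+\sigma-d_j\ge\sigma-2e>0 .$$
By symmetry, $s_R>0$. ∎

**Lemma 10.** *The random cut set constructed above meets every claim in $\mathcal V$.*

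*Proof.* We count only tiles with a strict majority, so the argument is symmetric in the colors. Consider a claim $(D,\mathsf R)\in\mathcal V$, where $D=(p,q]$ has $r$ red and $b$ blue points.

Suppose $W_z$ has at least $h+1$ red points and $\pi(z)\ne z$. By (S2), $z$ lies on a blue arc, so $W_z$ lies inside a blue claim of $\mathcal V$. Separation therefore gives the following.

> $(\ast)$ A window with at least $h+1$ red points that shares more than $3h/2$ points with $D$ is a tile.

*Case 1: $b\ge h$.* By Lemma 8, $D$ contains at least $r-b$ red seeds. Those that are windows are tiles by $(\ast)$, and each contributes more than $\sigma/2$. The long ones are seeds of arcs on red paths. Applying Lemma 9 to each such path, we obtain an expected contribution of at least $\sigma/2$ per long seed. This proves (2).

*Case 2: $b<h$.* Let $s=h-b$. Consider the $|D|-2h$ windows inside $D$. For each $i=1,\dots,s$, consider also the two *side windows* that share exactly $h+b+i$ points with $D$, one protruding to the left and one to the right. In total these are $|D|-2h+2s=r-b$ windows.

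Each inside window contains at least $\sigma-b>\sigma/2$ red points of $D$, and is a tile by $(\ast)$. A side window of index $i$ contains at least $h+i$ red points of $D$. By $(\ast)$, it is a tile unless $i\le s-h/2$. We show that when it is not a tile, a closing tile replaces it at a loss of at most $h$.

Let $W_z$ be a left side window of index $i$ with $\pi(z)\ne z$. Then $z$ lies on a blue path. Suppose $z$ had an outgoing arc, of length $d$. Its seed shares at most $3h/2<|D|$ points with $D$, so it ends inside $D$. It would then contain at least $h+i+d$ red points among its $2h+1+d$ points, and could not be blue. Hence $z$ is the last vertex $z_m$ of its cycle $z_0,\dots,z_m$.

The closing tile $(z,z_0+\sigma]$ is $W_z$ with at most $e\le h$ points removed, so it contains at least $i$ red points of $D$. To see that it is red, note that
$$\sum_{l=0}^m\big(S(\pi(z_l)+\sigma)-S(z_l)\big)=\sum_{l=0}^m\operatorname{mar}(W_{z_l})>0,$$
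because all these windows are red by (S2). The left side is the total margin of the tiles of the cycle. All of them except the closing tile are blue seeds, so the closing tile has positive margin.

The mirror argument applies to a right side window that is not a tile: its position is the first vertex of a cycle, and that cycle's closing tile contributes at least $i$. Left side windows precede right side windows, while the first vertex of a cycle precedes its last. Thus no closing tile is counted twice.

Comparing each of the $r-b$ contributions with $\sigma/2=h+\frac12$, we find that the total exceeds $(r-b)\sigma/2$ by at least
$$2\sum_{i=1}^s\Big(i-\frac12\Big)-2h\Big(s-\frac h2\Big)_+=s^2-(2hs-h^2)_+ .$$
This is nonnegative because $(s-h)^2\ge0$, and (2) follows. ∎

### 4.4 Proof of Theorem 6

Among flat distributions, choose $\mu$ to minimize
$$\Phi=\max_{(D,c)}\big(u(D,c)-|D|/2\big),$$
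where the maximum ranges over all claims. Suppose $\Phi>0$, and let $\mathcal V$ be the set of claims that $\mu$ does not meet. It is separated by Lemma 7. By Lemma 10, some flat $\mu'$ meets every claim in $\mathcal V$.

Consider the flat distribution $(1-\theta)\mu+\theta\mu'$. For claims in $\mathcal V$, the quantity $u(D,c)-|D|/2$ is at most $(1-\theta)\Phi$. For all other claims it is at most $\theta\sigma$. For small $\theta>0$ both bounds are below $\Phi$, a contradiction. So $\mu$ meets every claim, which proves the theorem for odd $\sigma$.

Now let $\sigma$ be even and $e\ge1$. If $n=\sigma$, the map with one district is fair. Otherwise, apply the odd case with $\sigma+1$ and $e-1$ in place of $\sigma$ and $e$. Its allowable sizes lie in $[\sigma-e+2,\sigma+e]$, so it produces valid maps. It gives $u(D,c)\le|D|/2$ whenever $\sigma+1\le|D|\le\sigma+e$. Every shorter interval lies inside one of size $\sigma+1$, and so has $u(D,c)\le(\sigma+1)/2$. ∎

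**Remark.** When $e\ge1$, the short end districts can be removed if we give up the guarantee near the ends. Let $K=\lceil\sigma/(2e)\rceil$, and assume $n\ge2(K+2)\sigma$. Consecutive ranges $[j(\sigma-e),j(\sigma+e)]$ overlap for $j\ge K$, so every integer at least $K\sigma$ is a sum of allowable sizes. In each map, recut the prefix that ends at the first cut at or after $K\sigma$, and treat the suffix likewise. All districts are now allowable, and $u(D,c)$ is unchanged for every $D$ at distance at least $(K+2)\sigma$ from both ends.

## 5 Lower Bounds

We first ask how many maps a fair lottery needs. Part (b) below matches Theorem 3 to within one voter.

**Theorem 11.** *Let $\sigma=2h+1$.*

*(a) There is an input on which every $(\varepsilon,1/2)$-locally fair lottery uses at least $(\sigma-e)/(6e+1)$ maps.*

*(b) Let $\varepsilon=0$ and $2\le m<\sigma$. There is an input on which every lottery over at most $m$ maps has an interval $D$ of size $\sigma$ with $u(D,\mathsf R)\ge\frac\sigma2+\frac\sigma{2m}-1$.*

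*Proof.* (a) The bound is at most $1$ if $e=h$, so assume $e<h$. Place $\lceil(\sigma-e)/(6e+1)\rceil$ padded $(h+1,h)$-gadgets, with consecutive left endpoints $3\sigma+3e+1$ apart. By Lemma 4, all $h+1$ red points of a gadget are unhappy unless the gadget itself is a district. So each gadget is a district of some map in the lottery.

Suppose one map has two gadgets as districts. Then $l(3\sigma+3e+1)$ is a sum of allowable sizes, for some $1\le l<(\sigma-e)/(6e+1)$. A sum of at most $3l$ such sizes is at most $3l(\sigma+e)$, which is too small. A sum of at least $3l+1$ of them is at least $(3l+1)(\sigma-e)$, which is too large because $\sigma-e>l(6e+1)$. Hence each gadget needs its own map.

(b) Let $g=\lceil\sigma/m\rceil$ and $t=\lfloor g/2\rfloor-1$, so that $0\le t\le h-1$. Place $\sigma$ padded $(h+1+t,\,h-t)$-gadgets whose left endpoints cover all residues modulo $\sigma$. Every map is some $\Pi_s$, and $m$ maps leave at least $g-1\ge2t+1$ cyclically consecutive residues unused.

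Take the gadget $D$ whose residue is the middle one of $2t+1$ such residues. By Lemma 4, no red district meets it. Thus
$$u(D,\mathsf R)=h+\lfloor g/2\rfloor\ge\frac\sigma2+\frac\sigma{2m}-1 .\qquad∎$$

**Remark.** Gadgets also explain the two qualifications in Theorem 6.

(i) *End districts.* Let $\sigma=2h+1$ and $e<h$, and let the input consist of one blue point, an $(h+1,h)$-gadget, and then blue points. The gadget is not a district of any partition into allowable intervals. By Lemma 4, no lottery over such partitions is $(\varepsilon,1/2)$-locally fair.

(ii) *Parity.* Let $\varepsilon=0$ and let $\sigma\ge4$ be even. Place a padded $(\frac\sigma2+1,\frac\sigma2-1)$-gadget at every residue. Under any lottery, some gadget $D$ is a district with probability at most $1/\sigma$. Lemma 4 then gives
$$u(D,\mathsf R)\ge\Big(\frac\sigma2+1\Big)\Big(1-\frac1\sigma\Big)=\frac{\sigma+1}2-\frac1\sigma .$$

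Finally, we show that existence depends on the geometry. For points in the plane, call a partition a *convex map* if its parts have pairwise disjoint convex hulls and all but at most two of them have allowable size.

**Theorem 12.** *Let $\varepsilon\in[0,1/2]$, and let $n\ge3\sigma$ be a multiple of $3$. There are $n$ colored points in the plane such that, for every lottery over convex maps, some convex region contains exactly $\sigma$ points, all red, of which at least $\sigma-32$ are unhappy in expectation.*

*Proof.* Put the points on a circle, colored $\mathsf{RBBRBB}\cdots$. A convex map has $k\le2n/\sigma+2$ parts. List the points in circular order, and split the list into maximal runs of points from the same part. Since the hulls are disjoint, no two parts alternate in the pattern $A\cdots B\cdots A\cdots B$. A sequence on $k$ symbols with no such alternation and no equal adjacent terms has length at most $2k-1$ [9]. So there are fewer than $2k$ runs.

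A run with $j$ red points has at least $2(j-1)$ blue points. A part with $a$ runs and $r$ red points thus has at least $2(r-a)$ blue points, and can be red only if $r<2a$. Hence every convex map has fewer than $4k$ happy red points.

Under any lottery, the $n/3$ red points are therefore happy with average probability at most $24/\sigma+24/n\le32/\sigma$. Take the $\sigma$ red points least likely to be happy. Their convex hull contains no other point of the input. ∎

## 6 Computing a Fair Lottery

Form a directed acyclic graph on $\{0,\dots,n\}$. It has an edge from $x$ to $y>x$ if $(x,y]$ is allowable, or if $y-x<\sigma-e$ and either $x=0$ or $y=n$. There are $O(n\sigma)$ edges, and maps correspond to paths from $0$ to $n$.

A lottery defines a unit flow $f$ from $0$ to $n$, where $f_I$ is the probability that $I$ is a district. Conversely, every unit flow decomposes into $O(n\sigma)$ weighted paths, which form a lottery with these probabilities.

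Let $w(I,D,c)$ be the number of points of color $c$ in $I\cap D$ if $I$ has the other color, and zero otherwise. Then
$$u(D,c)=\sum_I f_I\,w(I,D,c).$$
Local fairness is thus a system of $O(n\sigma)$ linear inequalities in $f$, and Theorem 6 shows that this system is feasible for the stated $\beta$. Solving it and decomposing the flow gives the following.

**Theorem 13.** *For every input and every $\varepsilon\in[0,1/2]$, a lottery with the guarantee of Theorem 6, supported on $O(n\sigma)$ maps, can be computed in time polynomial in $n$.*

## 7 Conclusion

On a line whose two end districts may be short, the supermajority requirement in local fairness disappears, up to ties, once unhappiness is averaged over maps. The individual maps in the lottery may still be unfair.

Several questions remain open. We do not know whether $O(1/\varepsilon)$ maps always suffice, which would match Theorem 11(a). On a ring with no short districts, we have exact fairness only for $\varepsilon=0$. Our proof does not cover $\beta<1/2$, where fewer than $\sigma/2$ voters may deviate to an undersized district, as they can in [2]. In the plane, Theorem 12 places all voters on a curve, and it leaves open whether fair lotteries exist for evenly spread populations when both districts and deviating groups must be compact.
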